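# Space complexity of V-Optimal histograms: NL-hardness and a near-linear lower bound for min-plus programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The V-Optimal histogram of $n$ numbers with $B$ buckets can be built in $O(n^2B)$ time and $O(n)$ space (Guha, VLDB 2005). When the input is read-only it is not clear that a linear table is needed, since the problem is one-dimensional and its bucket errors are strongly correlated. We show that the problem nevertheless contains shortest paths in arbitrary layered graphs: $\ell$ layers of $m$ edges can be encoded by $O(\ell m)$ numbers and $6\ell+1$ buckets. Three results follow. First, finding the optimum error is NL-hard for polynomially bounded integer data. Second, a polynomial time algorithm using $n^{1-\epsilon}$ space would give a polynomial saving in space for reachability in sparse directed graphs. Third, we prove an unconditional bound for dynamic programs that use a data-independent sequence of additions and minima. For fixed $\epsilon$, and $B$ between a large constant and $n/2$, the best such program with $n^{1-\epsilon}$ memory cells takes $n^{\Theta(\log B)}$ steps.

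## 1 Introduction

Fitting a step function with few pieces to a sequence is a basic way of summarizing data. In databases the least squares fit is called the V-Optimal histogram [9], and in statistics it is the standard model for change points [14]. The exact algorithms descend from Bellman's dynamic program (DP) [2]. Jagadish et al. [10] obtained $O(n^2B)$ time with $O(nB)$ space. Guha [5] reduced the space to $O(n)$ in the same time, and remarked that linear space is optimal for offline algorithms.

That remark counts the input. If the data sit in read-only storage, the cost that matters is the table, and several examples suggest that it could be much smaller. Approximate histograms need space polynomial only in $B$, $\log n$ and the inverse accuracy [7]. Longest increasing subsequence, another one-dimensional DP, can be solved exactly in polynomial time with $O(\sqrt n)$ words [15]. Knapsack tables can be eliminated when the numbers are small [16].

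Squared error also has structure of its own. All bucket errors are determined by $2n$ prefix sums. They satisfy the Monge inequality on sorted data [4], and allow strong pruning on general data [17].

**Question.** *We ask the following.*

1. *Does this structure make the histogram DP easier, in terms of space, than a general shortest path computation?*
2. *Can the optimum be found in polynomial time with polylogarithmic space, or at least with $n^{1-\epsilon}$ space?*
3. *Can a better arrangement of the recurrence, by divide and conquer, recomputation or a different choice of subproblems, achieve this?*

We show that histograms can simulate shortest paths in any layered graph. A positive answer to the second question would therefore settle an open problem about directed reachability. The answer to the third is no, unconditionally, for min-plus recurrences whose arrangement does not depend on the data.

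### 1.1 Our contributions and overview

- **The embedding (Section 3).** A weighted graph with $\ell$ layers of $m$ edges becomes a sequence of $192\ell m$ numbers whose optimal histograms are its shortest paths. The data are scalar and the error is the ordinary unweighted sum of squares.

- **Arbitrary algorithms (Section 4).** The problem is NL-hard on polynomially bounded integers, and NL-complete if the bucket heights must also be integers. A polynomial time algorithm with $O(n^{1-\epsilon})$ bits would solve directed reachability in polynomial time with $O(m^{1-\epsilon/2}\log m)$ bits, where $m$ counts vertices and edges.

- **Dynamic programs (Section 5).** We consider fixed sequences of additions and minima that may load *any* differentiable function of the data in one step. For fixed $\epsilon$ and $B_0(\epsilon)\le B\le n/2$, the shortest such program with $n^{1-\epsilon}$ cells has length $n^{\Theta(\log B)}$. So if $B\le n/2$ tends to infinity, polynomial length requires $n^{1-o(1)}$ cells. The error computation of [5] is such a program, and its space is optimal in this class up to a factor $n^{o(1)}$.

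To our knowledge, earlier space lower bounds for histograms concern data streams, for example [6]. Ours allow unlimited random access to the input. They concern the exact optimum and do not conflict with the approximations of [7].

## 2 Definitions and Preliminaries

Let $x=(x_1,\dots,x_n)$ and $P(t)=x_1+\dots+x_t$. A set of *cuts* $Z\subseteq\{1,\dots,n-1\}$ divides the data into $|Z|+1$ buckets $(s,t]$. The best height for a bucket is its mean, and the resulting squared error is

$$\mathrm{err}(Z)=\|x\|^2-G(Z),\qquad G(Z)=\sum_{(s,t]}\frac{(P(t)-P(s))^2}{t-s}.$$

We write $\mathrm{OPT}_B(x)$ for the least error with at most $B$ buckets.

We picture a bucket as the segment from $(s,P(s))$ to $(t,P(t))$. The *length* of a segment is its horizontal extent, and its *gain* is its squared rise divided by its length. Suppose two consecutive segments with lengths $p,q$ and slopes $\alpha,\beta$ are replaced by a single one. The gain drops by

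$$p\alpha^2+q\beta^2-\frac{(p\alpha+q\beta)^2}{p+q}=\frac{pq}{p+q}(\alpha-\beta)^2. \tag{1}$$

We call this the *loss* at their common point. That point need not lie on the graph of $P$.

**Problem 1 (V-Optimal error).** *Given $x$, $B$ and $K$, decide whether some histogram with at most $B$ buckets has error at most $K$. In the* integer version *the bucket heights must be integers.*

An *$(\ell,m)$-graph* has vertex layers $0,\dots,\ell$, with the vertices of each layer named by integers in $\{1,\dots,m\}$. Edge layer $j$ consists of $m$ numbered edges from vertex layer $j-1$ to vertex layer $j$. Parallel edges are allowed. A *path* runs from any vertex of layer $0$ to any vertex of layer $\ell$. Vertices in layers $1,\dots,\ell-1$ are *inner*.

**Problem 2 (Layered shortest path).** *Given an $(\ell,m)$-graph with edge weights $c(e)\in[-1,1]$, find a path $\pi$ of least total weight $c(\pi)$.*

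Inputs are read-only and are not counted as space. NL is nondeterministic logarithmic space, for which directed reachability is complete [12]. Logarithms are to base 2.

## 3 The general technique

We want a histogram to choose one edge from each layer, and to pay a penalty unless the edges form a path. There are two obstacles.

- **Control.** A histogram may cut anywhere, and all cuts use the same share of the budget. We need to permit cuts only at chosen places, each with its own price.
- **Crossing.** The two ends of a bucket interact through a single number, its mean. Numbers are linearly ordered, whereas the edges of a graph may cross arbitrarily.

For the first we insert adjacent values $+h,-h$ with $h$ very large. It becomes worthwhile to spend cuts only in threes, to isolate such pairs. A pair has sum zero, so it does not affect the gain of a bucket that contains it. Adjusting its $h$ slightly sets its price.

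For the second we give each edge two such pairs, placed symmetrically about the middle of its layer. The horizontal position records which edge it is. The prefix sums at the two pairs record its tail and its head, and these can be chosen independently. By (1), any disagreement costs a positive loss.

**Theorem 3.1.** *Given a weighted $(\ell,m)$-graph, let $n=192\ell m$. There are positive integers $C,\lambda$ depending only on $\ell,m$, data $x\in\mathbb R^n$, and a set $Z_\pi$ of $6\ell$ cuts for each path $\pi$, such that with $A=\|x\|^2-C$:*

*(a) $\mathrm{err}(Z_\pi)=A+c(\pi)$ for every path $\pi$.*

*(b) $\mathrm{err}(Z)+\lambda(|Z|-6\ell)\ge A+\ell+1$ for every other set $Z$.*

*(c) Each $x_t$ has magnitude $O(n^8)$ and is a differentiable function of the weights. It is obtained from $t,\ell,m$ and at most one edge by $O(1)$ arithmetic operations and square roots.*

*In particular, $\mathrm{OPT}_{6\ell+1}(x)=A+\min_\pi c(\pi)$ if a path exists, and $\mathrm{OPT}_{6\ell+1}(x)\ge A+\ell+1$ otherwise.*

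### 3.1 The construction

We specify $P$ and put $x_t=P(t)-P(t-1)$. The parameters are

$$D=96m,\quad \sigma=2\ell,\quad U=\sigma mD,\quad R=4\ell UD^2,\quad \gamma=\frac{2R^2}{D},\quad h=R^2,\quad \lambda=\frac{2h^2}{3}.$$

Thus $n=2\ell D$, and both $\gamma$ and $\lambda$ are integers.

For $k=0,\dots,2\ell$, *anchor* $k$ is the point $(kD,kR)$. The anchors divide $[0,n]$ into $2\ell$ *strips*. Edge layer $j$ owns the two strips adjacent to anchor $2j-1$, which is its *middle* anchor. Anchors $2j-2$ and $2j$ are its *outer* anchors.

Let $e=(u,v)$ be edge number $i$ of layer $j$. Put $y=12i$ and $\bar y=D-2-y$. The edge receives two *sites*, each made of three consecutive positions:

| site | positions | base height | label |
|---|---|---|---|
| left | $(2j-2)D+\bar y+\{0,1,2\}$ | $(2j-2)R+\sigma u\bar y$ | $u$ |
| right | $(2j-1)D+y+\{0,1,2\}$ | $2jR-\sigma v\bar y$ | $v$ |

The central position of a site is its *peak*, and the other two are its *feet*. Peaks are at distance at least 12 from each other and from $0$ and $n$.

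Consider a site $z$ with label $a$, with its feet at the base height. The segment joining it to the outer anchor of its strip has length $\bar y$ and slope $\sigma a$. Its rise $\sigma a\bar y$ lies in $[0,U]$. The segment joining $z$ to the middle anchor has length $y$ and slope

$$\mu_z=\frac{R-\sigma a\bar y}{y}.$$

Let $E_z=(\sigma a)^2\bar y+\mu_z^2y$ be the total gain of these two segments. Let $\kappa_e=\frac y2(\mu_z-\mu_{z'})^2$, where $z,z'$ are the two sites of $e$. This is their loss at the middle anchor, and $0\le\kappa_e\le U^2$.

The *price* of a site $z$ of edge $e$, and its peak height, are

$$\phi_z=E_z-\gamma+\frac{c(e)-\kappa_e}{2},\qquad h_z=\sqrt{h^2-\phi_z/2}.$$

At the feet of $z$, let $P$ be the base height. At the peak, let $P$ be the base height plus $h_z$. Finally let $P(n)=2\ell R$, and let $P(t)=0$ at all remaining positions. The graph of $P$ starts at anchor $0$ and ends at anchor $2\ell$.

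Since $12\le y\le D/8$ and $U\le R/4$, we have

$$2\gamma\le E_z\le U^2+\frac{R^2}{12},\qquad \frac{|c(e)-\kappa_e|}{2}\le U^2,\qquad \frac\gamma2\ge16\ell^2U^2. \tag{2}$$

Hence $|\phi_z|\le R^2=h$ and $|h_z-h|\le1$. As $R=O(n^4)$, part (c) follows.

### 3.2 Forcing the cuts

Define the *net gain* $N(Z)=G(Z)-\lambda|Z|$, and put $N^*=2\ell\gamma$. We will show that a path has net gain $N^*-c(\pi)$, and that everything else has net gain at most $N^*-\ell-1$.

**Lemma 3.2.** *If $Z$ is not a union of sites, then $N(Z)\le0\le N^*-\ell-1$.*

**Proof:** Let $P_0$ be 1 at the peaks and 0 elsewhere, and let $G_0$ be the gain computed from $P_0$. Only buckets with a peak as an end contribute to $G_0(Z)$. Each contributes at most the reciprocal of its length.

For each peak in $Z$, form a group consisting of the peak and those of its two neighboring cuts that lie within distance 5. The groups are disjoint. Charge the two buckets at the peak to its group.

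- A group of one cut is charged at most $1/3$.
- A group of two cuts is charged at most $7/6$.
- A group of three cuts is charged $2$ if it is a site, and at most $3/2$ otherwise.

Compare these charges with an allowance of $2/3$ per cut. A site meets its allowance exactly. Any other group, and any cut outside the groups, falls short by at least $1/6$. Therefore $G_0(Z)\le\frac23|Z|-\frac16$.

We have $|P-hP_0|\le\rho$ everywhere, where $\rho=3\ell R\le h$. Passing from $hP_0$ to $P$ raises the gain of each bucket by at most $4h\rho+4\rho^2\le8h\rho$. So

$$N(Z)\le-h^2/6+8nh\rho.$$

This is nonpositive, because $48n\rho=288\ell^2DR\le R^2=h$. The second inequality of the lemma follows from (2). ∎

Now suppose $Z$ is the union of a set $Y$ of sites. Each $z\in Y$ creates two singleton buckets of total gain $2h_z^2=3\lambda-\phi_z$. Call the remaining buckets *long*. Then

$$N(Z)=(\text{gain of the long buckets})-\sum_{z\in Y}\phi_z. \tag{3}$$

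**Lemma 3.3.** *If some strip does not contain exactly one site of $Y$, then $N(Z)\le N^*-\ell-1$.*

**Proof:** Bend each long bucket so that it passes through all anchors in its range. By (1) this cannot decrease the gain. The resulting upper bound on (3) is a sum over strips. Consider a strip containing $k$ sites of $Y$.

If $k=0$, it contributes $R^2/D=\gamma/2$. If $k=1$, it contributes $E_z-\phi_z\le\gamma+U^2$.

If $k\ge2$, let $z$ be the site nearest the middle anchor. The segment from $z$ to that anchor has gain at most $E_z$. Each of the other $k$ segments has rise at most $U$ in absolute value, hence gain at most $U^2$. By (2), the strip contributes at most

$$\gamma+2kU^2-\sum_{z'\ne z}(E_{z'}-\gamma)\le\gamma-(k-1)(\gamma-4U^2)\le\gamma/2.$$

So $N(Z)\le N^*+2\ell U^2-\gamma/2$, which suffices by (2). ∎

### 3.3 Forcing a path

For a path $\pi$, let $Z_\pi$ be the union of the $2\ell$ sites of its edges.

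**Lemma 3.4.** *Suppose $Y$ has one site in each strip. If $Z=Z_\pi$ for a path $\pi$, then $N(Z)=N^*-c(\pi)$. Otherwise $N(Z)\le N^*-\ell-1$.*

**Proof:** Each long bucket, except the first and the last, spans exactly one anchor. Write $e_z$ for the edge of site $z$. By (1) and (3),

$$N(Z)=N^*-\sum_{z\in Y}\frac{c(e_z)-\kappa_{e_z}}2-\sum_{k=1}^{2\ell-1}(\text{loss at anchor }k). \tag{4}$$

All lengths involved are at least 2, so each loss is at least the squared difference of the two slopes.

Suppose the sites $z,z'$ chosen in some layer belong to different edges. Then $y\ne y'$, and

$$|\mu_z-\mu_{z'}|\ge R\,|1/y-1/y'|-2U\ge R/D^2-2U\ge2\ell U.$$

By (2) and (4), $N(Z)\le N^*+2\ell U^2-4\ell^2U^2\le N^*-\ell-1$.

Otherwise both sites of layer $j$ belong to one edge $e_j$, for every $j$. The losses at the middle anchors cancel the terms $\kappa_{e_j}$, leaving

$$N(Z)=N^*-\sum_jc(e_j)-\sum_{j=1}^{\ell-1}(\text{loss at anchor }2j).$$

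The slopes at anchor $2j$ are $\sigma$ times the head of $e_j$ and $\sigma$ times the tail of $e_{j+1}$. If the edges form a path, all these losses vanish. If not, one of them is at least $\sigma^2$, and $N(Z)\le N^*+\ell-4\ell^2\le N^*-\ell-1$. ∎

Since $\mathrm{err}(Z)=\|x\|^2-N(Z)-\lambda|Z|$, the three lemmas prove Theorem 3.1 with $C=N^*+6\ell\lambda$. ∎

## 4 Consequence I: Arbitrary algorithms

### 4.1 Previous algorithms

Reachability in a directed graph of size $m$ can be decided with $O(\log^2m)$ bits in quasi-polynomial time [18]. In polynomial time, Barnes, Buss, Ruzzo and Schieber [1] achieve $m/2^{\Theta(\sqrt{\log m})}$ bits. We know of no polynomial time algorithm with $m^{1-\epsilon}$ bits, even for graphs of bounded degree.

### 4.2 Applying the embedding

We first make the data integral.

**Lemma 4.1.** *An $(\ell,m)$-graph can be converted in logarithmic space into an instance of Problem 1 with $n=192\ell m$ integers of magnitude $O(n^{17})$ and $B=6\ell+1$. In both versions of the problem, the answer is yes exactly when the graph has a path.*

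**Proof:** Apply Theorem 3.1 with zero weights. Every $|x_t|$ is at most $X=2h$. Let $Q=100nX$, and let $\hat x_t$ be an integer within 1 of $Qx_t$. It can be computed by arithmetic on $O(\log n)$-bit numbers.

For fixed $Z$, the error is the squared norm of an orthogonal projection of the data. So the errors of $Z$ on $\hat x$ and on $Qx$ differ by at most $2nQX+n\le Q^2/10$. The same bound holds for the squared norms of $\hat x$ and $Qx$. Hence

$$K=\|\hat x\|^2-Q^2(C-1)$$

is within $Q^2/10$ of $Q^2(A+1)$.

Rounding the bucket heights to integers adds at most $n/4$ to the error. If a path exists, some histogram with integer heights therefore has error at most $Q^2(A+0.2)<K$. If none exists, every histogram with at most $B$ buckets has error at least $Q^2(A+1.9)>K$. ∎

Now take a directed graph with $m=|V|+|E|$, and suppose we want to test whether $\mathrm{dist}(u,v)\le\ell$, where $\ell\ge2$. Add a loop at every vertex and make $\ell$ layers from the resulting $m$ edges. In the first layer, replace each edge not leaving $u$ by the loop at $u$. In the last layer, replace each edge not entering $v$ by the loop at $v$. This $(\ell,m)$-graph has a path exactly when the test succeeds.

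**Theorem 4.2.** *For integer data, with all numbers written in unary, Problem 1 is NL-hard under logarithmic space reductions. Its integer version is NL-complete.*

**Proof:** Hardness follows from Lemma 4.1 and the test above with $\ell=|V|$. For membership, guess the buckets from left to right, each with an integer height in the range of the data. Keep only the position, the number of buckets and the accumulated error. ∎

Thus the integer version can be solved in polynomial time and polylogarithmic space if and only if every problem in NL can. Because the embedding has linear size, a far more modest saving already has consequences.

**Theorem 4.3.** *Let $0<\epsilon<1$. Suppose either version of Problem 1, on integers of magnitude $O(n^{17})$, can be solved in polynomial time with $O(n^{1-\epsilon})$ bits. Then directed reachability can be solved in polynomial time with $O(m^{1-\epsilon/2}\log m)$ bits, where $m=|V|+|E|$.*

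**Proof:** Let $L=\lceil m^{\epsilon/2}\rceil$. Distances up to $L$ can be tested by running the assumed algorithm on the instance of Lemma 4.1, recomputing its entries when they are read. This takes polynomial time and $O((Lm)^{1-\epsilon})=O(m^{1-\epsilon/2})$ bits.

We combine these tests with the sparse breadth-first search of [1]. For an offset $j<L$, store the source and the vertices at distances $j,j+L,j+2L,\dots$ from it. The first of these levels is found directly. Each later level consists of the vertices at distance exactly $L$ from the set stored so far. Stop at the first empty level.

Some offset stores at most $|V|/L+1$ vertices. Try all offsets, abandoning any that exceeds this bound. The target is reachable exactly when it lies within distance $L$ of a stored vertex. ∎

**Penalized segmentation.** In change point detection one often minimizes $\mathrm{err}(Z)$ plus a given penalty per cut [14]. Theorem 3.1(b) covers all $Z$, so Lemma 4.1 also holds for this objective, with penalty $Q^2\lambda$ and threshold $K+6\ell Q^2\lambda$. The NL-hardness and Theorem 4.3 carry over.

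## 5 Consequence II: Dynamic programs

A superpolynomial time lower bound for all small-space algorithms for the integer version would separate NL from deterministic logarithmic space. We therefore turn to a restricted model.

**Definition 5.1.** A *min-plus program* for $(n,B)$ has $S$ memory cells, initially empty, and a fixed sequence of $T$ instructions. Each instruction writes into a cell one of the following:

- $f(x)$, for an arbitrary differentiable function $f:\mathbb R^n\to\mathbb R$ (a *load*);
- the sum of the contents of two cells;
- the minimum of the contents of two cells.

At the end, a designated cell must hold $\mathrm{OPT}_B(x)$, for every $x\in\mathbb R^n$.

A load may return a bucket error, a prefix sum, the negative of either, or the error of an entire fixed histogram. Intermediate values need not be optima of natural subproblems, and they may be recomputed freely. The model does exclude branching on the data.

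### 5.1 Previous algorithms and bounds

The error computation in [5, 10], without its optional pruning, is a min-plus program with $S=O(n)$ and $T=O(n^2B)$. The short path routine of [1] gives the following tradeoff.

**Lemma 5.2.** *For $1\le k\le n+1$ and $B\ge2$, there is a program with $S=O((n/k)\log B)$ and $T=O(n^2(2k)^{\lceil\log B\rceil})$.*

**Proof:** Let $\Delta_b(i,j)$ be the least error of $(i,j]$ with at most $b$ buckets, where $\Delta_b(i,i)=0$. Split the positions $0,\dots,n$ into $k$ nearly equal groups. A routine takes $b$, groups $I,J$ and a vector $(u_i)_{i\in I}$, and returns $(\min_{i\in I,\,i\le j}\,u_i+\Delta_b(i,j))_{j\in J}$.

For $b=1$ it works directly. For $b>1$ it tries each intermediate group $I'$. It calls itself from $I$ to $I'$ with $\lceil b/2\rceil$, then from $I'$ to $J$ with $\lfloor b/2\rfloor$, and keeps the entrywise minimum. Infinite entries are known in advance and are omitted. Each level of recursion holds $O(1)$ vectors. The top call starts from the value $0$ at position $0$. ∎

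Lower bounds for min-plus computation go back to Jerrum and Snir [11]; see also [13]. We borrow their idea of exchanging parts of two derivations, and the view of a program as constructing a polytope [8]. Superpolynomial time-space tradeoffs for reachability are known in other restricted models [19, 3].

The min-plus arguments for shortest paths treat the edge lengths as independent variables, which bucket errors are not. Theorem 3.1 supplies such variables.

### 5.2 From programs to paths

Fix integers $d\ge2$, $r\ge1$ and $\ell\ge4r$. We use the layered de Bruijn graph. The vertices of each layer are the words of length $r$ over $d$ letters. Each of the $m=d^{r+1}$ words of length $r+1$ is an edge from its prefix to its suffix. A uniformly random path is a uniformly random word of length $\ell+r$. Its vertices in layers that are pairwise at least $r$ apart are therefore independent and uniform.

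Assume that

$$192\ell d^{r+1}\le n/2\qquad\text{and}\qquad6\ell+2\le B\le n/2. \tag{5}$$

Extend the data of Theorem 3.1 to length $n$ by appending $B-6\ell-1$ nonempty constant runs, with values $\Lambda,2\Lambda,\dots$. For a sufficiently large fixed $\Lambda$, an optimal histogram must cut in front of each run. On this input a program for $(n,B)$ returns $A(c)+\min_\pi c(\pi)$, where $A$ is differentiable in $c$.

Let $v_t$ denote the value produced by instruction $t$, regarded as a function of $c$. Values produced by different instructions are treated as distinct. Attach to each value $v$ a finite set $\mathcal K(v)$ of vectors indexed by the edges:

- for a load, the single gradient of $v$ at $c=0$;
- for a sum of $v'$ and $v''$, the set of sums $\mathcal K(v')+\mathcal K(v'')$;
- for a minimum, the union of the sets of those operands that attain it at $c=0$.

By induction, the one-sided derivative of $v$ at $0$ in direction $c$ is $\min_{k\in\mathcal K(v)}k\cdot c$.

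Let $\chi_\pi$ be the indicator vector of a path, and let $\mathcal P$ be the convex hull of these vectors. Put $a=\nabla A(0)$. For the output, the formula for the derivative shows that $\mathcal K(\mathrm{out})-a$ has convex hull $\mathcal P$. Each $\chi_\pi$ is a vertex of $\mathcal P$, so $\chi_\pi+a\in\mathcal K(\mathrm{out})$.

For every path $\pi$, fix a *derivation* of $\chi_\pi+a$. This is a tree with nodes $(v,k)$, where $k\in\mathcal K(v)$, and root $(\mathrm{out},\chi_\pi+a)$. A sum has two children whose vectors add up to $k$. A minimum has one child, with the same vector, at an operand attaining the minimum at $0$. Loads are leaves.

Let $\mathrm{low}(v)$ be the coordinatewise minimum of $\mathcal K(v)$. The *excess* of a node $(v,k)$ is $k-\mathrm{low}(v)$.

**Lemma 5.3.** *Let $(v,k)$ occur in the derivation of $\pi$. Its excess is nonnegative and vanishes outside $\pi$. At each inner vertex, the net inflow of the excess depends only on $v$.*

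**Proof:** Replace $k$ by any $k'\in\mathcal K(v)$ and update the ancestors of this node. The result shows that $\chi_\pi-k+k'\in\mathcal P$.

Points of $\mathcal P$ are nonnegative, so $k-k'\le\chi_\pi$ for every $k'$. This proves the first claim. Points of $\mathcal P$ also conserve flow at inner vertices, so $k$ and $k'$ have the same net inflow there. This proves the second. ∎

### 5.3 What the memory can pin down

To time $t$ we associate at most $S+2$ families of paths. For each value held in a cell after instruction $t$, take the paths whose derivations contain that value. For each operand $v'$ of instruction $t$, take the paths whose derivations contain a node at $v_t$ with a child at $v'$.

A vertex is *marked at time $t$* if it lies on every path of one of the nonempty families. At most $S+2$ vertices per layer are marked at any one time.

An edge of $\pi$ is *live at time $t$* if it has positive excess in some node of the derivation of $\pi$ whose value is held in a cell after instruction $t$.

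**Lemma 5.4.** *For every path $\pi$:*

*(i) No edge is live at time $0$, and every edge is live at time $T$.*

*(ii) If an inner vertex of $\pi$ is unmarked at time $t$, its two edges on $\pi$ are either both live or both not live at time $t$.*

*(iii) If an edge is live at time $t$ but not at time $t-1$, both its ends are marked at time $t$.*

**Proof:** (i) The memory starts empty. Every edge is avoided by some path, so the root has excess $\chi_\pi$.

(ii) Suppose a node at a stored value $v$ has different excesses on the two edges. Its net inflow at the vertex is then nonzero. By Lemma 5.3, every path whose derivation contains $v$ passes through that vertex, so the vertex is marked.

(iii) The edge $e$ must have positive excess in a node $(v_t,k)$. A load has zero excess. The excess of a sum is the sum of the excesses of its children, whose values were stored at time $t-1$. So $v_t$ is a minimum, and its child $(v',k)$ has zero excess on $e$. Thus $\mathrm{low}(v')_e=k_e>\mathrm{low}(v_t)_e$.

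Consequently, in any derivation, a node at $v_t$ with a child at $v'$ has positive excess on $e$. By Lemma 5.3, all paths of the corresponding family contain $e$. ∎

We now apply divide and conquer to the running time of the program. For $1\le\tau\le T$, let $\Gamma_\tau$ consist of $\tau$ and the midpoints, rounded down, that are met when $[0,T]$ is repeatedly halved down to $[\tau-1,\tau]$. Then $|\Gamma_\tau|\le\log T+2$. Put

$$q=\lfloor\log(\ell/2r)\rfloor.$$

**Lemma 5.5.** *For every path $\pi$ there is a $\tau$ such that $\pi$ contains $q$ inner vertices, pairwise at least $r$ layers apart, each marked at some time in $\Gamma_\tau$.*

**Proof:** Maintain a window $[t_1,t_2]$ and a run $J$ of consecutive inner vertices of $\pi$. The invariant is that every edge of $\pi$ touching $J$ is live at $t_2$ and not live at $t_1$. By Lemma 5.4(i), we may start with $[0,T]$ and all $\ell-1$ inner vertices.

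While $J$ is nonempty, let $t$ be the midpoint of the window, or let $t=t_2$ if the window has length 1. There are two cases.

- Some $p\in J$ is marked at time $t$. Record $p$. Delete from $J$ the vertices fewer than $r$ layers from $p$, and keep the longer of the two remaining runs.
- No vertex of $J$ is marked at time $t$. By Lemma 5.4(iii), the window has length at least 2. By Lemma 5.4(ii), the edges touching $J$ all have the same status at $t$. Set $t_2=t$ if they are live, and $t_1=t$ otherwise.

Each step shrinks $J$ or the window, so the process ends. The quantity $|J|+2r-1$ starts at $\ell$ or more and ends at $2r-1$. It changes only when a vertex is recorded, and then it falls by at most a factor of 2. Hence at least $q$ vertices are recorded, and they are pairwise at least $r$ layers apart. Any $\tau$ with $[\tau-1,\tau]$ inside the final window has the required property. ∎

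For fixed $\tau$, at most $(S+2)(\log T+2)$ of the $d^r$ vertices in a layer are marked at a time in $\Gamma_\tau$. Choose a uniformly random path, and take a union bound over $\tau$ and over the $q$ layers. Lemma 5.5 gives

$$1\le T\,\ell^q\left(\frac{(S+2)(\log T+2)}{d^r}\right)^q.$$

So, under (5), every program satisfies

$$T\ge\left(\frac{d^r}{\ell\,(S+2)(\log T+2)}\right)^{\lfloor\log(\ell/2r)\rfloor}. \tag{6}$$

### 5.4 The tradeoff

**Theorem 5.6.**

*(a) Fix $0<\epsilon<1$. There is a constant $B_0$ such that, for all large $n$ and $B_0\le B\le n/2$, every min-plus program for $(n,B)$ with at most $n^{1-\epsilon}$ cells has length at least $n^{(\epsilon^2/36)\log B}$. There is such a program of length $n^{O(\log B)}$.*

*(b) If $2^{\sqrt{\log n}}\le B\le n/2$, every min-plus program of length $n^{O(1)}$ uses at least $n/2^{O(\sqrt{\log n})}$ cells.*

**Proof:** (a) Take

$$r=\lceil8/\epsilon\rceil,\qquad\ell=\min\{\lfloor(B-2)/6\rfloor,\lfloor n^{\epsilon/8}\rfloor\},$$

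and let $d$ be the largest integer satisfying (5). Then $d^{r+1}=\Omega(n/\ell)$ and $d\le n^{\epsilon/8}$. Hence $d^r/\ell=\Omega(n^{1-3\epsilon/8})$, with constants depending on $\epsilon$.

We may assume $T\le n^{\log n}$, since otherwise there is nothing to prove. The base in (6) is then $\Omega(n^{5\epsilon/8}/\log^2n)$, which exceeds $n^{\epsilon/2}$ for large $n$.

For large $B_0$ and $n$ we have $\ell\ge16r^2$ and $\log\ell\ge(\epsilon/9)\log B$. The exponent in (6) is therefore at least $\frac12\log\ell\ge(\epsilon/18)\log B$. This proves the lower bound. The upper bound is Lemma 5.2 with $k=\Theta(n^\epsilon\log n)$.

(b) Take $d=2$ and $\ell=\lfloor(2^{\sqrt{\log n}}-2)/6\rfloor$, and let $r$ be the largest integer satisfying (5). Then $d^r=\Omega(n/\ell)$ and $q=\sqrt{\log n}-O(\log\log n)$. By (6),

$$S+2\ge\frac{d^r}{\ell\,(\log T+2)\,T^{1/q}}=\frac n{2^{O(\sqrt{\log n})}}.\qquad∎$$

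Lemma 5.2 with $k=n+1$ achieves length $n^{O(\log B)}$ with only $O(\log B)$ cells. In the range of part (a), raising the memory from $O(\log B)$ to $n^{1-\epsilon}$ cells therefore improves only the constant in the exponent.

## 6 Summary

Least squares histograms on a line can simulate arbitrary layered shortest paths with constant overhead in size. The linear space bound of [5] therefore cannot be improved by a polynomial factor, in polynomial time, without a similar advance for sparse directed reachability. Among min-plus programs no such improvement exists for growing $B\le n/2$.

The unconditional bound does not cover algorithms that branch on the data, for which we have proved only the reductions of Section 4. Our instances also use values that are large polynomials in $n$. We leave open the case of data from a fixed alphabet, and the case of other additive error measures such as $\ell_1$.

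## References

[1] G. Barnes, J. F. Buss, W. L. Ruzzo, and B. Schieber. A sublinear space, polynomial time algorithm for directed s-t connectivity. *SIAM J. Comput.*, 27(5), 1998.

[2] R. Bellman. On the approximation of curves by line segments using dynamic programming. *Commun. ACM*, 4(6), 1961.

[3] J. Edmonds, C. K. Poon, and D. Achlioptas. Tight lower bounds for st-connectivity on the NNJAG model. *SIAM J. Comput.*, 28(6), 1999.

[4] A. Grønlund, K. G. Larsen, A. Mathiasen, J. S. Nielsen, S. Schneider, and M. Song. Fast exact k-means, k-medians and Bregman divergence clustering in 1D. arXiv:1701.07204, 2017.

[5] S. Guha. Space efficiency in synopsis construction algorithms. *VLDB Conference*, 2005.

[6] S. Guha. Tight results for clustering and summarizing data streams. *Proc. of ICDT*, 2009.

[7] S. Guha, N. Koudas, and K. Shim. Data-streams and histograms. *Proc. of STOC*, 2001.

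[8] P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. *Proc. of CCC*, 2021.

[9] Y. E. Ioannidis and V. Poosala. Balancing histogram optimality and practicality for query result size estimation. *SIGMOD Conference*, 1995.

[10] H. V. Jagadish, N. Koudas, S. Muthukrishnan, V. Poosala, K. C. Sevcik, and T. Suel. Optimal histograms with quality guarantees. *VLDB Conference*, 1998.

[11] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM*, 29(3), 1982.

[12] N. D. Jones. Space-bounded reducibility among combinatorial problems. *J. Comput. Syst. Sci.*, 11(1), 1975.

[13] S. Jukna. Lower bounds for tropical circuits and dynamic programs. *Theory Comput. Syst.*, 57(1), 2015.

[14] R. Killick, P. Fearnhead, and I. A. Eckley. Optimal detection of changepoints with a linear computational cost. *J. Amer. Statist. Assoc.*, 107, 2012.

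[15] M. Kiyomi, H. Ono, Y. Otachi, P. Schweitzer, and J. Tarui. Space-efficient algorithms for longest increasing subsequence. arXiv:1712.09230, 2017.

[16] D. Lokshtanov and J. Nederlof. Saving space by algebraization. *Proc. of STOC*, 2010.

[17] G. Rigaill. A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{\max}$ change-points. *J. Soc. Française de Statistique*, 156(4), 2015.

[18] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.*, 4(2), 1970.

[19] M. Tompa. Two familiar transitive closure algorithms which admit no polynomial time, sublinear space implementations. *SIAM J. Comput.*, 11(1), 1982.
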